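# A modified inexact Newton method with polylogarithmic dependence on the Reynolds number for periodic Burgers and uniformly convex Hamilton–Jacobi systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone convex difference schemes with Lipschitz Jacobian for the periodic equation $\lambda u+H(x,\nabla u)=\nu\Delta u$, with $\lambda>0$ and the dimension fixed. An implicit Euler step for Burgers' equation is the basic case. Put $Re=1/\nu$. If $H$ is uniformly convex in the gradient, the scheme is semiconvex in $x$, and the mesh width satisfies $h\le\nu\le1$, then a modified inexact Newton method reaches accuracy $\varepsilon$ after $O(\log^2 Re/\log\log Re+\log\log(1/\varepsilon))$ linear solves, independently of the mesh. On one such Burgers problem, with $h=\nu$, Newton's method needs $\Omega(Re/\log Re)$ exact solves. Evaluating the Jacobian at points predicted from earlier steps does not avoid this bound if the steps and prediction weights are polynomially bounded. For the inviscid upwind scheme on $n$ points this proviso is unnecessary, and the two counts are $O(\log n\log(1/\varepsilon))$ and $\Omega(n)$.

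AMS Mathematics Subject Classification: 65H10, 65N22, 49L25.

*Key words and phrases:* Inexact Newton method, Burgers' equation, Hamilton–Jacobi equation, policy iteration, iteration complexity.

## 1. Introduction

Let $h=1/N$ and $n=N^d$, and identify $R^n$ with the 1-periodic functions on $hZ^d$. For $e\in E=\{\pm e_1,\dots,\pm e_d\}$ put
$$D_eu(x)=\frac{u(x)-u(x+he)}{h},\qquad Du=(D_eu)_{e\in E},\qquad \Delta_hu=-\frac1h\sum_{e\in E}D_eu .$$
We are concerned with the nonlinear system
$$F_\nu(u):=\lambda u+g(x,Du)-\nu\Delta_hu=0,\qquad \lambda>0,\ \nu\ge0. \tag{1.1}$$
It discretizes $\lambda u+H(x,\nabla u)=\nu\Delta u$, where $H(x,p)=g(x,\iota p)$ and $\iota p=(-p\cdot e)_{e\in E}$. Such systems come from discounted optimal control and, in potential form, from implicit time steps for Burgers' equation. We use the following assumptions, with positive constants $K,L,M,\theta$.

**(A1)** $g(x,q)$ is 1-periodic in $x\in R^d$ and nondecreasing in each $q_e$. The gradient $\nabla_qg(x,\cdot)$ exists and is $L$-Lipschitz. Also $|g(x,0)|\le M$ and $|\nabla_qg(x,0)|\le M$.

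**(A2)** $g(x,q)+\frac K2|x|^2$ is convex in $(x,q)$.

**(A3)** $H(x,p)+\frac K2|x|^2-\frac\theta2|p|^2$ is convex on $R^d\times P$. Here $P$ is a closed convex set containing the gradients of the periodic viscosity solution $U$ of $\lambda U+H(x,\nabla U)=0$.

Section 4 verifies these assumptions for centered and upwind differences. For Burgers' equation they allow shocks in the data.

A standard solver for a system $F(u)=0$ has the following form.

**Algorithm 1.1: Inexact Newton method with Jacobian point $\hat u^k$**

1. Choose $u^0$.
2. For $k=0,1,\dots$, solve $F'(\hat u^k)s^k=-F(u^k)+r^k$ with a small residual $r^k$, and set $u^{k+1}=u^k+s^k$.

The choice $\hat u^k=u^k$ is the method of Dembo, Eisenstat and Steihaug [9]. Huang and Abduwali [10] proposed $\hat u^k=u^k-F'(\hat u^{k-1})^{-1}F(u^k)$ to accelerate it, and tested this on Burgers' equation. Their work raises two questions. How much can a predicted Jacobian point gain when the Reynolds number is large? Can another modification gain more?

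The closest earlier results are the following.

1. For (1.1), Newton's method is policy iteration. It converges monotonically and, near the solution, superlinearly [4, 16, 17]. Rates for controlled diffusions and for schemes with artificial viscosity are proved in [12, 18]. The iteration counts these rates guarantee grow like a power of $1/\nu$ or $1/h$.
2. The stagnation of Newton's method near shocks is well known. Continuation, mesh sequencing and nonlinear preconditioning are established remedies [5, 13]. Coarse grid initialization plays the same role in policy iteration [1]. We know of no polylogarithmic iteration bound for these remedies on (1.1).
3. Dijkstra-type methods [19] have nearly linear cost. They need a causal scheme, which viscosity destroys.
4. The general error of vanishing viscosity and of monotone schemes is $O(\sqrt\nu)$ and $O(\sqrt h)$ [8]. For quadratic and uniformly convex Hamiltonians, Chaintron and Daudin, and Cirant and Goffi, improved the first rate to $O(\nu\log(1/\nu))$ [6].

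We answer both questions. Under (A1)–(A3) and $h\le\nu\le1$, a Newton step with a modified diagonal, combined with repeated halving of the viscosity, solves (1.1) with
$$O\Big(\frac{\log^2Re}{\log\log Re}+\log\log\frac1\varepsilon\Big)$$
inexact linear solves (Theorem 3.7). This gives a randomized solver of nearly linear cost (Corollary 3.8). In contrast, on a Burgers problem with $h=\nu$, methods with exact solves, predicted Jacobian points, and polynomially bounded steps and weights need $\Omega(Re/\log Re)$ solves (Theorem 4.2).

Section 2 describes the method and Section 3 analyzes it. Section 4 treats three examples, the last of which gives the lower bound. Section 5 records the limits of the results.

Throughout, $\|\cdot\|$ is the maximum norm and $t_+=\max\{t,0\}$. Operations and inequalities on grid functions are componentwise. We put $\kappa=K/\lambda$ and $\log t=\max\{1,\ln t\}$. Constants $C$ depend only on $d,\lambda,K,L,M$, and on $\theta$ when (A3) is assumed.

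## 2. A modified inexact Newton method

Fix a viscosity $\mu>0$ and put $\sigma=\mu/L$. In the Cole–Hopf variable $w=\exp(-u/\sigma)$, the system $F_\mu(u)=0$ is equivalent to $wF_\mu(-\sigma\ln w)=0$. Apply one Newton step to this system and write the correction as $-ws/\sigma$. The result is
$$\big(F_\mu'(u)-\sigma^{-1}\operatorname{diag}F_\mu(u)\big)s=-F_\mu(u),\qquad u^{\rm new}=u-\sigma\ln(1-s/\sigma).$$
The exponentials need never be formed. Allowing a residual in the linear system gives the following algorithm.

**Algorithm 2.1: Modified inexact Newton method at viscosity $\mu$**

1. Given a guess $u$ and a tolerance $\delta>0$, put
$$\sigma=\mu/L,\qquad \beta=\tfrac1{32}\min\{1,\delta/\sigma\},\qquad u^0=u-\lambda^{-1}\max_xF_\mu(u)(x).$$
2. For $k=0,1,\dots$ do the following.

   2.1. Find $s^k$ such that
$$\big(F_\mu'(u^k)-\sigma^{-1}\operatorname{diag}F_\mu(u^k)\big)s^k=-F_\mu(u^k)+r^k,\qquad \|r^k\|\le\beta\lambda\sigma. \tag{2.1}$$

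   2.2. If $\max_x s^k(x)\le8\beta\sigma$, return $u^k$.

   2.3. Set $u^{k+1}=u^k-\sigma\ln\dfrac{1-s^k/\sigma}{1-\beta}$.

Let $A_\mu u(x)$ be the mean of $u$ over the points of $hZ^d$ in $x+[-\mu,\mu]^d$, and let $S_\mu=A_\mu^2$. Running sums evaluate $S_\mu u$ in $O(n)$ operations.

**Algorithm 2.2: Modified inexact Newton method with viscosity halving**

1. Let $0<\nu\le1$, $0<\varepsilon<1$ and a guess $u$ with $\|u\|\le M$ be given. Let $m$ be the largest integer with $2^m\nu\le1$.
2. For $j=m,m-1,\dots,0$ do the following.

   2.1. Put $\mu=2^j\nu$. Put $\delta=(\mu+h)^2$ if $j>0$, and $\delta=\varepsilon$ if $j=0$.

   2.2. Replace $u$ by the output of Algorithm 2.1 with viscosity $\mu$, guess $S_\mu u$ and tolerance $\delta$.

**Remark 2.1.** The matrix in (2.1) has the sparsity of the Jacobian, and the algorithms do not use $K$ or $\theta$. The diagonal term resembles those of pseudo-transient continuation [11] and of Noda's iteration for Perron vectors [15]. Continuation in the viscosity is an old idea. Our contribution is the bound on its cost when it is used with this step.

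## 3. Convergence analysis of the modified inexact Newton method

We assume (A1) and (A2) throughout this section. Each component of $F_\mu$ is then convex, and $F_\mu(u+c)=F_\mu(u)+\lambda c$ for constants $c$. The Jacobian has the form
$$(Tw)(x)=c(x)w(x)+\sum_{e}a(x,e)\big(w(x)-w(x+he)\big),\qquad c\ge\lambda,\ a\ge0, \tag{3.1}$$
with $c\equiv\lambda$. Every matrix (3.1) obeys the maximum principle: $Tw\ge0$ implies $w\ge0$, and $Tw>0$ implies $w>0$. To see this, evaluate $Tw$ at a minimum of $w$.

**Lemma 3.1.** *Let $\mu\ge0$.*

*(a) For all $u,v$ we have $\max(u-v)\le\lambda^{-1}\max(F_\mu(u)-F_\mu(v))$. The map $F_\mu$ has a unique zero $u_\mu$, and $\|u_\mu\|\le M/\lambda$.*

*(b) Let $\xi$ be a bounded random vector in $hZ^d$ with mean zero, and put $\bar u(x)=\mathbb Eu(x+\xi)$. Then*
$$F_\mu(\bar u)(x)\le\mathbb EF_\mu(u)(x+\xi)+\tfrac K2\mathbb E|\xi|^2 .$$

*(c) For $\xi\in hZ^d$ we have $u_\mu(x+\xi)+u_\mu(x-\xi)-2u_\mu(x)\le\kappa|\xi|^2$. Consequently $\Delta_hu_\mu\le d\kappa$ and $\|Du_\mu\|\le\kappa$.*

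*Proof.* At a maximum of $u-v$ we have $Du\ge Dv$, which gives the inequality in (a). Since $\|F_\mu'(u)^{-1}\|\le1/\lambda$ for all $u$, Hadamard's global inverse theorem gives the zero. Comparison with $0$ bounds it.

Part (b) is Jensen's inequality for the function in (A2).

For (c), apply (b) to $u_\mu$ with the two equally likely shifts $\pm\xi$, and then use (a). Along a closed grid line, the $N$ forward difference quotients sum to zero and increase by at most $\kappa h$ from one to the next. Hence they lie in $[-\kappa,\kappa]$. □

**Lemma 3.2.** *The periodic viscosity solution $U$ exists, it is Lipschitz with constant $R_0=\kappa\sqrt d$, and $U-\frac\kappa2|x|^2$ is concave. Every supergradient $p$ of $U$ at a point $z$ satisfies*
$$\lambda U(z)+H(z,p)\le0,\qquad U(x)\le U(z)+p\cdot(x-z)+\tfrac\kappa2|x-z|^2\quad\text{for all }x. \tag{3.2}$$
*At each $z$, some supergradient gives equality in the first relation. Under (A3), all supergradients lie in $P$.*

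*Proof.* Take $\mu=0$ and $h=2^{-j}$. By Lemma 3.1 and the Arzelà–Ascoli theorem, a subsequence of the discrete solutions converges uniformly to a function $U$ with the stated Lipschitz and concavity properties. A uniform limit of solutions of a monotone consistent scheme is a viscosity solution [3, 8]. Since $U$ is Lipschitz, the comparison theorem shows that it is the only continuous periodic one [2].

The subsolution property and concavity give (3.2). The equation holds wherever $U$ is differentiable, so it holds for limits of gradients. The superdifferential is the convex hull of these limits. □

Convexity bounds $F_\mu$ from below by its linearization. The next lemma gives a bound from above.

**Lemma 3.3.** *Let $\mu>0$ and $\sigma=\mu/L$. For every $u$ and every positive grid function $z$,*
$$F_\mu(u-\sigma\ln z)\le F_\mu(u)-\sigma\frac{F_\mu'(u)z}{z}+\lambda\sigma(1-\ln z). \tag{3.3}$$

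*Proof.* Fix $x$ and put $G(q)=g(x,q)+\frac\mu h\sum_eq_e$. Then $F_\mu(u)(x)=\lambda u(x)+G(Du(x))$ and $\partial_eG\ge\mu/h$. For $0\le t\le1$ let
$$\rho_e(t)=1+t\Big(\frac{z(x+he)}{z(x)}-1\Big),\qquad b_e=\frac{\rho_e'}{\rho_e},\qquad \phi(t)=G\Big(Du(x)+\frac\sigma h\ln\rho(t)\Big).$$
The derivative $\phi'=\frac\sigma h\nabla G\cdot b$ is Lipschitz, and $b_e'=-b_e^2$. Hence, almost everywhere,
$$\phi''\le\frac\sigma h\Big(L\frac\sigma h-\frac\mu h\Big)|b|^2=0 .$$
Thus $\phi(1)\le\phi(0)+\phi'(0)$. This is (3.3), because $\phi(1)=G(D(u-\sigma\ln z)(x))$ and $\phi'(0)=\sigma\lambda-\sigma(F_\mu'(u)z)(x)/z(x)$. □

**Theorem 3.4.** *Assume (A1) and (A2). Algorithm 2.1 is well defined for every guess, and its iterates satisfy $F_\mu(u^k)\le0$ and $u^k\le u_\mu$. The numbers $t_k=\|u_\mu-u^k\|/\sigma$ satisfy*
$$t_{k+1}\le t_k-\ln(1+t_k)+3\beta. \tag{3.4}$$
*The algorithm stops after at most $C(t_0/\log t_0+\log\log(1/\beta))$ linear solves, with error at most $\min\{\sigma,\delta\}$.*

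*Proof.* We have $F_\mu(u^0)\le0$ by construction. Suppose that $u=u^k$ satisfies $c:=-F_\mu(u)/\sigma\ge0$. The matrix $J=F_\mu'(u)+\operatorname{diag}c$ of (2.1) then has the form (3.1). Put
$$z=\frac{1-s^k/\sigma}{1-\beta},\qquad b=\frac{1+\beta}{1-\beta}.$$
Since $J1=\lambda+c$, equation (2.1) gives $Jz=(\lambda-r^k/\sigma)/(1-\beta)$. Therefore
$$\lambda\le Jz\le b\lambda. \tag{3.5}$$
In particular $z>0$, so $u^{k+1}=u-\sigma\ln z$ is defined. By (3.3),
$$F_\mu(u^{k+1})\le-\sigma\frac{Jz}{z}+\lambda\sigma(1-\ln z)\le\lambda\sigma\Big(1-\ln z-\frac1z\Big)\le0 .$$
Induction and Lemma 3.1(a) prove the first assertion.

Write $t=t_k$ and $\omega=(u_\mu-u)/\sigma$, so that $0\le\omega\le t$. Convexity gives $F_\mu'(u)\omega\le c$. The function $\zeta=1-\omega/(1+t)$ is at least $1/(1+t)$, so
$$J\zeta\ge\lambda-\frac c{1+t}+c\zeta\ge\lambda .$$
With (3.5), the maximum principle yields
$$z\le b\zeta. \tag{3.6}$$
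The new scaled error is $\omega+\ln z\le\omega+\ln(1-\omega/(1+t))+\ln b$. The right side is nondecreasing in $\omega\in[0,t]$, and $\ln b\le3\beta$. This proves (3.4).

Suppose the stopping test holds. At a point where $\omega=t$, inequality (3.6) gives $1-8\beta\le(1+\beta)/(1+t)$. Hence $t\le12\beta$, which gives the stated accuracy. Conversely, $\omega+\ln z\ge0$ implies
$$s^k/\sigma\le1-(1-\beta)\exp(-t)\le\beta+t .$$
So the test holds as soon as $t\le6\beta$.

It remains to count the steps. While $t_k\ge1/2$, (3.4) gives $t_{k+1}\le t_k-\frac12\ln(1+t_k)$. Counting separately the steps with $t_k\ge\sqrt{t_0}$ and the others, this phase has length at most
$$2+\frac{2t_0}{\ln(1+\sqrt{t_0})}+5\sqrt{t_0}.$$
Once $t_k\le1/2$, we have $t_{k+1}\le t_k^2/2+3\beta\le\max\{t_k^2,6\beta\}$. So $C\log\log(1/\beta)$ further steps suffice. □

The cost of Algorithm 2.1 is thus governed by the initial error measured in units of the viscosity. We next show that $u_{2\mu}$ lies within logarithmically many such units of $u_\mu$. The estimate is a discrete counterpart of the rate in [6]. Its proof uses the Lasry–Lions regularization [14], with the outer minimum replaced by a Cole–Hopf integral.

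**Theorem 3.5.** *Assume (A1)–(A3) and $0\le\mu\le1$. On the grid,*
$$-C(h+\mu)\log\frac1{h+\mu}\le u_\mu-U\le C(h+\mu).$$

*Proof.* At a grid point $x$, choose a supergradient $p$ with $\lambda U(x)+H(x,p)=0$. By (3.2), $DU(x)\ge\iota p-\kappa h/2$ and $\Delta_hU(x)\le d\kappa$. Hence $F_\mu(U)\ge-C(h+\mu)$ by (A1), and Lemma 3.1(a) gives the upper bound.

For the lower bound we construct an approximate subsolution. Let
$$V(y)=\max_z\{U(z)-\kappa|z-y|^2\},\qquad \Phi_x(y)=V(y)+\kappa|x-y|^2 .$$
The function $\varphi(z)=\kappa|z|^2-U(z)$ is $\kappa$-strongly convex. Its conjugate $\varphi^*$ therefore has a $1/\kappa$-Lipschitz gradient, and $V(y)=\varphi^*(2\kappa y)-\kappa|y|^2$. It follows that the maximizer $z=z(y)$ is unique and that
$$p(y):=\nabla V(y)=2\kappa(z(y)-y)$$
is $2\kappa$-Lipschitz. Moreover, $p(y)$ is a supergradient of $U$ at $z(y)$, so $|p(y)|\le R_0$ and $p(y)\in P$. Since $\varphi^{**}=\varphi$, we also have
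$$\min_y\Phi_x(y)=U(x),\qquad \nabla\Phi_x(y)=2\kappa(z(y)-x),\qquad \nabla^2\Phi_x\le4\kappa I\ \text{ a.e.} \tag{3.7}$$

For $\eta\ge2R_0h$, define the periodic function
$$w(x)=-\eta\ln\Big[\Big(\frac{2\kappa}{\pi\eta}\Big)^{d/2}\int_{R^d}\exp\big(-\Phi_x(y)/\eta\big)\,dy\Big].$$
If $y_0$ minimizes $\Phi_x$, then $\Phi_x(y)\le U(x)+2\kappa|y-y_0|^2$. This gives $w\le U$. On the other hand, $V\ge U$ and $V$ is $R_0$-Lipschitz. So the nonnegative function $\Phi_x(y)-U(x)$ is at least $\frac\kappa2|x-y|^2$ when $|x-y|\ge2R_0/\kappa$. Splitting the integral at this radius gives $w\ge U-\eta\ln(C\eta^{-d/2}+2^d)$. Thus
$$U-C\eta\log(1/\eta)\le w\le U. \tag{3.8}$$

Fix $x$, and let $y$ be random with density proportional to $\exp(-\Phi_x/\eta)$. Integration by parts gives $\mathbb E\nabla\Phi_x=0$ and $\mathbb E|\nabla\Phi_x|^2=\eta\,\mathbb E\Delta\Phi_x$. By (3.7),
$$\mathbb Ez=x,\qquad \mathbb E|z-x|^2\le d\eta/\kappa .$$
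Put $\bar p=\mathbb Ep$ and $\Gamma=\mathbb E|p-\bar p|^2\le R_0^2$. Jensen's inequality for (A3) and the first relation in (3.2) give
$$H(x,\bar p)\le-\lambda\,\mathbb EU(z)+\tfrac12\lambda d\eta-\tfrac\theta2\Gamma .$$
Since $\mathbb E[p\cdot(x-z)]=\mathbb E[(p-\bar p)\cdot(x-z)]$, the second relation in (3.2) gives
$$U(x)-\mathbb EU(z)\le\sqrt{\Gamma d\eta/\kappa}+\tfrac12d\eta .$$
Combining these with $w\le U$ and Young's inequality, we obtain
$$\lambda w(x)+H(x,\bar p)\le C\eta-\tfrac\theta4\Gamma. \tag{3.9}$$

The negative term in (3.9) will absorb both the viscous term and the truncation error. A change of variables shows that
$$w(x+he)-w(x)=-\eta\ln\mathbb E\exp\Big(-\frac{V(y+he)-V(y)}\eta\Big).$$
Here $|V(y+he)-V(y)-hp\cdot e|\le\kappa h^2$. The variable $Y=-h(p-\bar p)\cdot e/\eta$ has mean zero and $|Y|\le1$. Hence
$$1\le\mathbb E\exp Y\le1+\mathbb EY^2\le1+h^2\Gamma/\eta^2,$$
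and therefore
$$|D_ew(x)+\bar p\cdot e|\le h(\kappa+\Gamma/\eta).$$
The right side is at most $\kappa+R_0/2$. So $Dw(x)$ and $\iota\bar p$ lie in a fixed bounded set, on which $g(x,\cdot)$ is $C$-Lipschitz. Also $|\Delta_hw(x)|\le2d(\kappa+\Gamma/\eta)$. With (3.9), this gives
$$F_\mu(w)(x)\le C\eta-\tfrac\theta4\Gamma+C_1(h+\mu)(\kappa+\Gamma/\eta),$$
where $C$ and $C_1$ do not depend on $\eta$.

Choose $\eta=\max\{1,2R_0,4C_1/\theta\}(h+\mu)$. Then $F_\mu(w)\le C(h+\mu)$, so $u_\mu\ge w-C(h+\mu)$ by Lemma 3.1(a). Now (3.8) gives the lower bound. □

**Lemma 3.6.** *Assume (A1) and (A2). Suppose that $\Lambda\ge1$ and $u_\mu-u_{2\mu}\le\Lambda\mu$ for $\nu\le\mu\le1/2$. Then Algorithm 2.2 returns $u$ with $0\le u_\nu-u\le\varepsilon$ after at most*
$$C\log\frac1\nu\,\Big(\frac\Lambda{\log\Lambda}+\log\log\frac1{\nu+h}\Big)+C\log\log\frac1\varepsilon$$
*linear solves.*

*Proof.* There are at most $C\log(1/\nu)$ stages. By Theorem 3.4 it suffices to show that $t_0\le C\Lambda$ in each of them.

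The window of $A_\mu$ has $2\lfloor\mu/h\rfloor+1\ge(\mu+h)/(2h)$ points in each direction, and differences of $A_\mu v$ telescope. Hence
$$\|DA_\mu v\|\le\frac{4\|v\|}{\mu+h},\qquad \|\Delta_hS_\mu v\|\le\frac{16d\|v\|}{(\mu+h)^2}. \tag{3.10}$$
In the first stage $\mu>1/2$ and $\|u\|\le M$. So $\|F_\mu(S_\mu u)\|\le C$, and $t_0\le C$.

In a later stage, Theorem 3.4 shows that the incoming vector $u$ satisfies
$$F_{2\mu}(u)\le0,\qquad 0\le u_{2\mu}-u\le\min\{2\mu/L,\ 4(\mu+h)^2\}.$$
Write $\tilde u=S_\mu u=S_\mu u_{2\mu}-S_\mu(u_{2\mu}-u)$. Lemma 3.1(c) and (3.10) give $\Delta_h\tilde u\le d\kappa+64d$. The operator $S_\mu$ averages over symmetric shifts with coordinates at most $2\mu$ in modulus. So Lemma 3.1(b) and (c) give
$$F_{2\mu}(\tilde u)\le2dK\mu^2,\qquad u_{2\mu}-\tilde u\le2d\kappa\mu+2\mu/L .$$
It follows that $F_\mu(\tilde u)=F_{2\mu}(\tilde u)+\mu\Delta_h\tilde u\le C\mu$. Step 1 of Algorithm 2.1 therefore lowers $\tilde u$ by at most $C\mu$. Thus $0\le u_\mu-u^0\le(\Lambda+C)\mu$, and $t_0\le C\Lambda$. □

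**Theorem 3.7.** *Assume (A1)–(A3) and $h\le\nu\le1$. From any guess of norm at most $M$, Algorithm 2.2 returns $u$ with $\|u-u_\nu\|\le\varepsilon$ after at most*
$$C\Big(\frac{\log^2Re}{\log\log Re}+\log\log\frac1\varepsilon\Big)$$
*inexact linear solves. The constant $C$ depends only on $d,\lambda,K,L,M,\theta$.*

*Proof.* For $\nu\le\mu\le1/2$ we have $h\le\mu$, so Theorem 3.5 gives $u_\mu-u_{2\mu}\le C\mu\log(1/\nu)$. Apply Lemma 3.6 with $\Lambda=C\log Re$. □

Cohen et al. [7] proved that a row diagonally dominant system of order $n$, with $m\ge n$ nonzero entries and condition number $\varkappa$, can be solved to relative accuracy $\eta$, with high probability, in $m\log^{O(1)}(n\varkappa/\eta)$ operations.

**Corollary 3.8.** *Under the hypotheses of Theorem 3.7, with the constants fixed, a randomized algorithm computes $u_\nu$ to accuracy $\varepsilon$, with high probability, using $n\log^{O(1)}(n/\varepsilon)$ arithmetic operations and logarithms.*

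*Proof.* By Theorem 3.5 and the proof of Lemma 3.6, $\sigma t_0\le C$ in every stage. Since $t_k\le\max\{t_0,1/2\}$, all iterates are bounded by $C$. As $\mu\ge h$, the matrices and right sides in (2.1) have entries polynomially bounded in $n$. The matrices have the form (3.1), so they have $O(n)$ nonzero entries and inverses of norm at most $1/\lambda$. Apply [7] to each system. □

**Remark 3.1.** Without (A3) and without $h\le\nu$, Algorithm 2.2 needs $O(\sqrt{Re}+\log\log(1/\varepsilon))$ solves. Indeed, put $\eta=\sqrt\mu$. Lemma 3.1 and (3.10) give $F_{2\mu}(S_\eta u_\mu)\le C(\eta^2+\mu/\eta)$ and $\|S_\eta u_\mu-u_\mu\|\le C\eta$. So Lemma 3.6 applies with $\Lambda=C\sqrt{Re}$.

For comparison, Lemma 3.3 also bounds the cost of the classical method.

**Proposition 3.9.** *Assume (A1), (A2), $\nu>0$ and $F_\nu(u^0)\ge0$. The exact Newton iterates decrease to $u_\nu$, and $t_k=L\|u^k-u_\nu\|/\nu$ satisfies $t_{k+1}\le t_k-1+\exp(-t_k)$.*

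*Proof.* Convexity gives $F_\nu(u^k)\ge0$ for all $k$, so $u_\nu\le u^{k+1}\le u^k$. Put $\sigma=\nu/L$, $\omega=(u^k-u_\nu)/\sigma$ and $z=\exp\omega$. The left side of (3.3) vanishes. Multiplying by $z$ and using $z(1-\omega)\le1$, we get
$$\sigma F_\nu'(u^k)(z-1)\le\exp(t_k)F_\nu(u^k).$$
The new scaled error is therefore at most $\omega-\exp(-t_k)(\exp\omega-1)$, which is nondecreasing in $\omega\in[0,t_k]$. □

## 4. Examples

The three examples are treated analytically. The first two show the scope of the upper bound, and the third compares the method with Algorithm 1.1.

**Example 1.** Let $H_0(x,p)$ be $C^2$, periodic in $x$ and coercive in $p$, with $\nabla_p^2H_0$ positive definite. Its viscosity solution $U$ is Lipschitz [2]. Fix $r>\sqrt d\operatorname{Lip}U$. For small $\theta$ and large $K$, the function $H_0+\frac K2|x|^2-\frac\theta2|p|^2$ is convex on $|p|\le3r$.

To make centered differences monotone, we alter $H_0$ for $|p|>r$. Let $H_1(p)=A(\sqrt{r^2+|p|^2}-2r)$. For large $A$ we have $H_1\le H_0-1$ on $|p|\le r$, and $H_1\ge H_0+1$ on $2r\le|p|\le3r$. Take a smooth convex $\vartheta$ with $\vartheta(t)=t_+$ for $|t|\ge1$. Put
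$$H=H_1+\vartheta(H_0-H_1)\ \text{ for }|p|\le3r,\qquad H=H_1\ \text{ for }|p|\ge2r .$$
The map $(a,b)\mapsto b+\vartheta(a-b)$ is convex and nondecreasing, and it commutes with adding the same number to $a$ and $b$. Hence $H+\frac K2|x|^2$ is convex. Also $H=H_0$ on $|p|\le r$, so $U$ is unchanged, and $H$ has bounded first and second derivatives in $p$.

With $\alpha=\sup|\nabla_pH|$, the function
$$g(x,q)=H\Big(x,\Big(\frac{q_{-e_i}-q_{e_i}}2\Big)_{i=1}^d\Big)+\frac\alpha2\sum_eq_e$$
satisfies (A1)–(A3), where $P$ is the ball of radius $r$. System (1.1) is the centered scheme with viscosity $\nu+\alpha h/2$, and Theorem 3.7 applies when $h\le\nu\le1$.

For small $\nu\ge h$, the solution does not meet the altered region. Indeed, Lemma 3.1(c) gives
$$\|Du_\nu\|\le\operatorname{Lip}U+2\|u_\nu-U\|/\ell+\kappa\ell/2$$
for every positive multiple $\ell$ of $h$. By Theorem 3.5, the choice $\ell\approx\sqrt\nu$ makes this $\operatorname{Lip}U+o(1)$. So $u_\nu$ also solves the centered scheme for $H_0$.

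**Example 2.** Let $f$ be periodic, with $\|f\|\le M$ and $f-\frac K2|x|^2$ concave. The upwind scheme
$$g(x,q)=\frac12\sum_e(q_e)_+^2-f(x) \tag{4.1}$$
has $H=\frac12|p|^2-f$ and satisfies (A1)–(A3) with $L=\theta=1$.

For $d=1$, put $\lambda=1/\tau$ and $f=u^{\rm old}/\tau$, and let $v$ be the forward difference quotient of $u$. Differencing (1.1) gives the implicit Euler step of length $\tau$ for
$$v_t+vv_x=\nu v_{xx},$$
with the Engquist–Osher flux and periodic data of mean zero. With exact solves, the iterates of Algorithm 1.1 for $u$ and for $v$ correspond under differencing. The condition on $f$ amounts to the one-sided bound $v^{\rm old}(x+h)-v^{\rm old}(x)\le K\tau h$, which allows shocks.

For this scheme, no relation between $h$ and $\nu$ is needed. The proof adapts the entropy argument of [6] to the grid.

**Theorem 4.1.** *For the scheme (4.1), in any fixed dimension, let $0\le\nu\le1$ and $0<\varepsilon<1$. Put $\Lambda=\max\{\log n,\,d\kappa/\lambda\}$. Algorithm 2.2, run with viscosity $\nu'=\max\{\nu,\varepsilon/(2\Lambda)\}$ and tolerance $\varepsilon/2$, computes $u_\nu$ to accuracy $\varepsilon$ with at most $C\log n\log(1/\varepsilon)$ linear solves.*

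*Proof.* By the implicit function theorem, $\partial_\mu u_\mu=T^{-1}\Delta_hu_\mu$ with $T=F_\mu'(u_\mu)$. By Lemma 3.1(c), this is at most $d\kappa/\lambda$.

For a lower bound let $\mu>0$. The coefficients of $T$ in (3.1) are $a(x,e)=(D_eu_\mu(x))_+/h+\mu/h^2$, so
$$\sum_e\big(a(x,e)-a(x+he,-e)\big)=-\Delta_hu_\mu(x).$$
Let $\rho$ be the row of $\lambda T^{-1}$ with index $x_0$. It is a probability vector, and it is positive because $T$ is irreducible. Using $s\ln(s/t)\ge s-t$, we find
$$\begin{aligned}0\ge\lambda\ln\rho(x_0)=\rho\cdot T\ln\rho&=\lambda\sum_x\rho(x)\ln\rho(x)+\sum_{x,e}a(x,e)\rho(x)\ln\frac{\rho(x)}{\rho(x+he)}\\&\ge-\lambda\ln n-\rho\cdot\Delta_hu_\mu .\end{aligned}$$
Thus $\partial_\mu u_\mu(x_0)\ge-\ln n$, and $\mu\mapsto u_\mu$ is $\Lambda$-Lipschitz on $[0,1]$.

It follows that $\|u_{\nu'}-u_\nu\|\le\varepsilon/2$ and that Lemma 3.6 applies. Its bracket is at most $C\log n/\log\log n$, while $\log(1/\nu')\le C(\log(1/\varepsilon)+\log\log n)$. This gives the bound. □

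**Example 3.** In Example 2 take $d=1$, $\lambda=1$, $h\le1/100$ and $0\le\nu\le1/100$. Fix a smooth periodic $\chi$ with $0\le\chi\le3$, such that $\chi=0$ for $|x|\le1/10$ and $\chi=3$ for $1/8\le|x|\le1/2$. Define the initial guess and the data on $|x|\le1/2$ by
$$u^0(x)=\tfrac12x^2,\qquad f(x)=\tfrac12x^2+\tfrac12\big(|x|-\tfrac h2\big)_+^2-\nu-\chi(x), \tag{4.2}$$
and extend them periodically. The corner of $f$ at $x=1/2$ is concave. So (A1)–(A3) hold with $M=4$ and with $K$ independent of $h$ and $\nu$.

Write $F=F_\nu$. Substituting the parabola $x^2/2$ into the scheme gives $\chi$. Since $u^0$ lies below this parabola, we have $F(u^0)\ge0$, with equality for $|x|\le1/10$.

**Definition 4.1.** Let $B\ge1$. A vector $u^k$ is *reached in $k$ solves with bound $B$* if it belongs to a sequence such that
$$\big(F'(\hat u^j)+\Theta_j\big)s^j=-F(u^j),\qquad \|s^j\|\le B\qquad(0\le j<k),$$
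where each $\Theta_j$ is a nonnegative diagonal matrix, and each state $w\in\{u^j,\hat u^j\}$ with $j\le k$ satisfies
$$|w(x)-u^0(x)|\le B\max_{l<j}|s^l(x)|\quad\text{for all }x .$$
An empty maximum is zero.

Both the iterate and the Jacobian point may thus be $u^0$ plus any combination of earlier steps whose weights have absolute sum at most $B$. The weights may be chosen in any way. With exact solves, the definition includes Newton's method, damping, line searches, pseudo-transient continuation, and the method of [10], which uses two solves per iteration.

**Theorem 4.2.** *For the problem (4.2), let $u^k$ be reached in $k$ solves with bound $B$. Suppose that $\|u^k-u_\nu\|<1/2$ or $\|Du^k-Du_\nu\|<1/10$.*

*(a) If $h\le\nu$, then $k+1\ge\dfrac{Re}{6200\ln(B/h)}$.*

*(b) If $\nu=0$, then $k+1\ge n/50$, whatever $B$ is.*

*Proof.* We first show that the solution is far from $u^0$ near the origin. Let $W=\sin2\pi x-1$. We have
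$$F(W)\ge-2.65+\chi+\tfrac12\sum_e(D_eW)_+^2 .$$
For $|x|\le1/8$ the backward quotient of $W$ is at least $4$, and elsewhere $\chi=3$. Hence $F(W)\ge0$ and $u_\nu\le W$. In particular $u_\nu(0)\le-1$.

Moreover, $|D_eu_\nu(x)|>1/5$ for some $e$ and some grid point with $|x|\le1/20$. Otherwise (1.1) and $W\le-0.69$ would give $-\nu\Delta_hu_\nu\ge0.64$ at all these points. Multiplying by $h$ and summing would give $2\nu/5\ge0.64\cdot0.09$, which is false.

We next show that the iterates stay close to $u^0$ there. Index the grid by $x=ih$, and put
$$m_0=\lfloor1/(10h)\rfloor,\qquad m_1=\lceil1/(20h)\rceil .$$
Then $m_0-m_1-1\ge1/(50h)$. Choose any $\gamma\in(0,1)$ with $\nu(1/\gamma-1)\le h/30$, and set
$$\phi_i=\gamma^{\,m_0-\max\{|i|,m_1\}}\quad(|i|\le m_0),\qquad Q=\frac{2B^2}{\gamma h^3}.$$
Suppose, for a contradiction, that
$$Q^{k+1}\gamma^{\,m_0-m_1-1}\le1. \tag{4.3}$$
We prove by induction that $|s^j_i|\le Q^{j+1}\phi_i$ for $j<k$ and $|i|\le m_0$.

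Put $A=BQ^j$. By the induction hypothesis, $u^j$ and $\hat u^j$ differ from $u^0$ by at most $A\phi_i$ for $|i|\le m_0$. Let $m\le m_0$ be the largest index with $A\phi_m\le h/200$. By (4.3) and $\phi_{m_0}=1$,
$$m_1<m<m_0,\qquad A\phi_m>\gamma h/200 .$$
For $|i|<m$, the difference quotients of both states are within $1/100$ of those of $u^0$, and so have modulus at most 1. Since $F(u^0)_i=0$,
$$|F(u^j)_i|\le\Big(1+\frac4h+\frac{4\nu}{h^2}\Big)\frac{A\phi_i}\gamma\le\frac{A\phi_i}{\gamma h^2}\qquad(|i|<m). \tag{4.4}$$
At the remaining indices,
$$|s_i^j|\le B\le\frac{2AB}{\gamma h^2}\,\phi_i\qquad(m\le|i|\le m_0). \tag{4.5}$$

The matrix $T=F'(\hat u^j)+\Theta_j$ has the form (3.1). For $m_1\le|i|<m$, its coefficients towards and away from the origin satisfy
$$a_{\rm out}=\frac\nu{h^2},\qquad a_{\rm in}\ge\frac\nu{h^2}+\frac1{30h}\ge\frac{a_{\rm out}}\gamma .$$
Hence $(T\phi)_i\ge\phi_i$ for $|i|<m$ with $|i|\ne m_1$. At $|i|=m_1$ we have $(T\phi)_i\ge\phi_i-\phi_0/(30h)$. So $\psi=\phi+\phi_0/(30h)$ satisfies $T\psi\ge\phi$ for $|i|<m$, and $\phi\le\psi\le\phi/h$.

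By (4.4), (4.5) and the maximum principle on $|i|\le m$, we get $|s^j|\le2AB\psi/(\gamma h^2)$ there. Together with (4.5), this gives $|s^j|\le Q^{j+1}\phi$ and closes the induction.

It follows that $|u_i^k-u_i^0|\le BQ^k\phi_i\le h/200$ for $|i|\le m_1+1$. Thus $u^k(0)\ge-h/200$, and $|D_eu^k|\le0.065$ for $|x|\le1/20$. Neither accuracy hypothesis can then hold. So (4.3) is false, and
$$k+1\ge\frac{\ln(1/\gamma)}{50h\ln Q}.$$
If $\nu=0$, let $\gamma\to0$ to obtain (b). If $h\le\nu$, take $1/\gamma=1+h/(30\nu)$. Then $\ln(1/\gamma)\ge h/(31\nu)$ and $Q\le(B/h)^4$, which gives (a). □

**Remark 4.1.** Take $h=\nu$ in Example 3. Since $F(u^0)\ge0$, the Newton iterates lie between $u_\nu\ge-3.01$ and $u^0\le1/8$. We may therefore take $B=\max\{4,k\}$. By Theorem 4.2 and Proposition 3.9, the number of Newton steps needed to bring the error below $1/2$ is $\Omega(Re/\log Re)$ and $O(Re)$. The lower bound also holds for the method of [10] whenever its steps are polynomially bounded in $Re$. From the same guess, Algorithm 2.2 reaches error $\exp(-Re)$ with $O(\log^2Re/\log\log Re)$ solves.

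## 5. Concluding remarks

On the Burgers problem of Example 3 with $h=\nu$, predicted Jacobian points save at most a logarithmic factor over Newton's method, as long as the solves are exact and the steps and weights are polynomially bounded. Under (A1)–(A3) and $h\le\nu\le1$, the step (2.1) with viscosity halving needs only polylogarithmically many solves, in every fixed dimension and on every such mesh.

The analysis is restricted to periodic problems and convex Hamiltonians, and the constants depend on $\lambda$ and on the one-sided bound $K$. We have not shown that the bound in Theorem 3.7 is optimal. Theorem 4.2 does not cover nonlinear sweeping or multigrid methods. No numerical experiments are reported.

## References

1. A. Alla, M. Falcone and D. Kalise, *An efficient policy iteration algorithm for dynamic programming equations*, SIAM J. Sci. Comput., **37** (2015), A181–A200.
2. M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, Boston, 1997.
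3. G. Barles and P.E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal., **4** (1991), 271–283.
4. O. Bokanowski, S. Maroso and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., **47** (2009), 3001–3026.
5. X.C. Cai and D.E. Keyes, *Nonlinearly preconditioned inexact Newton algorithms*, SIAM J. Sci. Comput., **24** (2002), 183–200.
6. L.-P. Chaintron and S. Daudin, *Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton–Jacobi equations*, and its sequel on the uniformly convex case, preprints, 2025; M. Cirant and A. Goffi, *Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case*, preprint, 2025.
7. M.B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao and A. Sidford, *Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations*, Proc. 59th IEEE FOCS, 2018, 898–909.
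8. M.G. Crandall and P.-L. Lions, *Two approximations of solutions of Hamilton–Jacobi equations*, Math. Comp., **43** (1984), 1–19.
9. R.S. Dembo, S.C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., **19** (1982), 400–408.
10. P. Huang and A. Abduwali, *A modified inexact Newton method*, J. Appl. Math. & Informatics, **33** (2015), 127–143.
11. C.T. Kelley and D.E. Keyes, *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., **35** (1998), 508–523.
12. B. Kerimkulov, D. Šiška and Ł. Szpruch, *Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions*, SIAM J. Control Optim., **58** (2020), 1314–1340.
13. D.A. Knoll and D.E. Keyes, *Jacobian-free Newton–Krylov methods: a survey of approaches and applications*, J. Comput. Phys., **193** (2004), 357–397.
14. J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., **55** (1986), 257–266.
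15. T. Noda, *Note on the computation of the maximal eigenvalue of a non-negative irreducible matrix*, Numer. Math., **17** (1971), 382–386.
16. M.L. Puterman and S.L. Brumelle, *On the convergence of policy iteration in stationary dynamic programming*, Math. Oper. Res., **4** (1979), 60–69.
17. M.S. Santos and J. Rust, *Convergence properties of policy iteration*, SIAM J. Control Optim., **42** (2004), 2094–2115.
18. W. Tang, H.V. Tran and Y.P. Zhang, *Policy iteration for the deterministic control problems—a viscosity approach*, SIAM J. Control Optim., **63** (2025), 375–401.
19. J.N. Tsitsiklis, *Efficient algorithms for globally optimal trajectories*, IEEE Trans. Automat. Control, **40** (1995), 1528–1538.
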